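# A sharp trade-off between coherence and sample size for the compositional lasso with unbalanced signs

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how few observations the zero-sum lasso of Lin et al. (2014) needs when the design may be chosen freely and only a randomly placed support has to be recovered. Let the true log-contrast set one component against $s-1$ others, and let $\mu$ be the coherence of the centred log-ratio columns. Consider normalized designs with $s\to\infty$ and $n=o(p)$ whose eigenvalues on a typical support are bounded away from zero. For all such designs, sign consistency forces $n\geqslant cs/\mu$, whatever the tuning and the signal strength. Low coherence, which helps the ordinary lasso, is therefore an obstacle. For standardized columns with mean squared correlations $o(1/s)$, the constant $c$ is asymptotically one. Explicit mixture designs attain this constant, for suitable $p$ and sufficiently strong signals, throughout the range $\log s\ll1/\mu\ll s$. A second construction allows any $p$ and needs only $O(s\log s\log p)$ observations, whereas restricted isometries with $n=o(p)$ need at least a multiple of $s^{3/2}$. We also give bounds for log-contrasts with several coefficients of the minority sign.

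*Some key words:* Coherence; Compositional data; Experiment with mixtures; Irrepresentability; Lasso; Log-contrast model; Lower bound.

## 1. Introduction

Lin et al. (2014) select variables in the log-contrast model of Aitchison & Bacon-Shone (1984) by a lasso whose coefficients are constrained to sum to zero. They prove sign consistency for deterministic designs under a compositional irrepresentability condition, and verify this condition for an orthogonal example, which requires $n\geqslant p$. Shi et al. (2016) developed estimation and inference under restricted isometry assumptions, and Bates & Tibshirani (2019) showed that the estimator is a lasso on all pairwise log-ratios. These results leave open which high-dimensional designs can satisfy the condition, and how small $n$ can be for the best of them.

For the ordinary lasso, the guiding principle is that the columns should be nearly uncorrelated. With $s$ nonzero coefficients, independent Gaussian covariates allow any fixed sign pattern to be recovered from about $2s\log p$ observations (Wainwright, 2009). Every sufficiently incoherent tight frame achieves the same order for random supports with symmetric random signs (Candès & Plan, 2009); see also Tropp (2008). Recent lower bounds address dependent Gaussian covariates (Gao & Aragam, 2025) and instances chosen after the design has been seen (Chen et al., 2026). None of these works involves the zero-sum constraint.

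We show that the constraint reverses this principle when the signs are unbalanced. The extreme case is the log-ratio of one component to the geometric mean of $s-1$ others, a standard example of a balance (Egozcue & Pawlowsky-Glahn, 2005). For this sign pattern, on a random support, we prove that $n\mu$ must be at least of order $s$, where $\mu$ is the coherence. The bound holds for every normalized design with $n=o(p)$ that meets an eigenvalue condition implied by the asymptotic assumptions of Lin et al. (2014). No distribution is assumed for the covariates. The least coherent designs, those with $\mu$ of order $n^{-1/2}$, thus need order $s^2$ observations.

This quadratic cost can be removed by design. We construct mixture experiments in which groups of components are deliberately correlated, and in which almost every support satisfies the irrepresentability condition for all sign patterns at once. One family attains the constant in the lower bound. Another works for any $p$ and brings the sample size within logarithmic factors of $s$.

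## 2. Sign recovery in the linear log-contrast model

Let $Z$ be the $n\times p$ matrix of log-proportions, with each row centred to have sum zero. The model is

$$y=Z\beta^*+\varepsilon,\qquad 1^{\mathrm T}\beta^*=0,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

and the compositional lasso solves

$$\min_{\beta:\,1^{\mathrm T}\beta=0}\ \frac1{2n}\|y-Z\beta\|_2^2+\lambda\|\beta\|_1. \tag{1}$$

Centring the rows does not alter this problem. Write the columns of $Z$ as $n^{1/2}z_j$, so that $\sum_jz_j=0$, and adopt throughout the normalization $\max_j\|z_j\|_2\leqslant1$. Any such vectors arise from compositions, by exponentiating $Z$ and rescaling its rows. Put $G_{ij}=z_i^{\mathrm T}z_j$ and

$$\mu=\max_{i\ne j}|G_{ij}|,\qquad \nu^2=\max_j\frac1p\sum_{i\ne j}G_{ij}^2 .$$

Then $\nu\leqslant\mu$. We call the design standardized if every $z_j$ has unit norm.

Let $S$ be the support of $\beta^*$, of size $s$, and let $I\subset S$ index its $k$ negative coefficients. Changing the sign of $y$ if necessary, we take $1\leqslant k\leqslant s/2$. Let $\kappa_S$ be the minimum of $\|\sum_{t\in S}h_tz_t\|_2^2$ over unit vectors $h$ with sum zero, and suppose that $\kappa_S>0$. For a reference $r\in S$, let $C^r$ be the Gram matrix of the vectors $z_j-z_r$ and write $R=S\setminus\{r\}$. The condition of Lin et al. (2014) is as follows.

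*Condition* 1. For some $\xi>0$,

$$\big\|C^r_{S^{\mathrm c}R}(C^r_{RR})^{-1}\{\operatorname{sgn}(\beta^*_R)-\operatorname{sgn}(\beta^*_r)1\}+\operatorname{sgn}(\beta^*_r)1\big\|_\infty\leqslant1-\xi .$$

Let $D$ be the $s\times(s-1)$ matrix with columns $e_t-e_r$ $(t\in R)$, where the $e_t$ are coordinate vectors. Put $L_S=D(C^r_{RR})^{-1}D^{\mathrm T}$, and let $\varphi=\|L_S\|_\infty$ be its largest absolute row sum. The spectral norm of $L_S$ is $1/\kappa_S$, so $\kappa_S\geqslant1/\varphi$.

Theorem 1 of Lin et al. (2014) assumes Condition 1 together with

$$\lambda\geqslant c_1\sigma\{(\log p)/n\}^{1/2}/\xi,\qquad \min_{t\in S}|\beta_t^*|>3\varphi\lambda/2, \tag{2}$$

where $c_1>2\surd2$. It concludes that, with probability at least $1-p^{-c_2}$ for some $c_2>0$, problem (1) has a solution with the signs of $\beta^*$.

We work with a geometric form of Condition 1. Write the orthogonal projection of $z_j$ onto the affine hull of $\{z_t:t\in S\}$ as $\sum_{t\in S}w_{jt}z_t$, where $\sum_{t\in S}w_{jt}=1$, and define

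$$f_j=\sum_{t\in I}w_{jt}.$$

**Proposition 1.** *Suppose that $\kappa_S>0$. Condition 1 is equivalent to $\xi/2\leqslant f_j\leqslant1-\xi/2$ for all $j\notin S$. If some $f_j$ is negative then, with probability at least $1/2$, there is no $\lambda>0$ for which (1) has a solution with the signs of $\beta^*$.*

The second assertion adapts the necessity arguments of Zhao & Yu (2006) and Wainwright (2009). The $w_{jt}$ are barycentric coordinates, whose relation to inverse Gram matrices is treated by Fiedler (2011). If they are all at least $a/s$ for $j\notin S$, then every sign pattern on $S$ satisfies Condition 1 with $\xi=2ak/s$. In the orthogonal example of Lin et al. (2014), they all equal $1/s$.

## 3. Construction of designs

### 3·1. *Designs from lines over a finite field*

When $n\ll p$, the weights $w_{jt}$ cannot all be close to $1/s$ unless $s$ is small. They can nevertheless stay positive if their deviations are mostly small and only occasionally large and positive. Both of our designs have this feature. Their ingredients are the polynomial codes of Kautz & Singleton (1964) and DeVore (2007), and the device of paying a quadratic cost only within blocks, familiar from hashing (Fredman et al., 1984).

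*Design* 1. Choose a prime $q$, integers $B\geqslant2$ and $d\leqslant q/2$, and $\delta\in(0,1)$.

*Step* 1. Regard each of the $q^2$ affine functions on $\mathbb F_q$ as a line in $\{1,\ldots,d\}\times\mathbb F_q$. If $\chi_a$ is the indicator vector of line $a$, put $v_a=(\chi_a-q^{-1}1)/\{d(1-q^{-1})\}^{1/2}$.

*Step* 2. Let $c_1,\ldots,c_B\in\mathbb R^{B-1}$ be unit vectors with mutual inner products $-1/(B-1)$.

*Step* 3. With $\theta=2/(\delta q)$, set $z_{(l,a)}=(1+\theta)^{-1/2}(e_l\otimes v_a,\ \theta^{1/2}c_l)$ for $l=1,\ldots,B$.

These $p=Bq^2$ vectors have unit norm and sum to zero. They span at most $Bd(q-1)+B-1$ dimensions, so we may regard them as vectors in $\mathbb R^n$ with $n=Bdq$.

### 3·2. *Designs with many components*

The second design gives up the exact constant in order to allow any $p$.

*Design* 2. Choose $s<p$ and $\mu_0\in[4/s,1/16]$, and put $\theta=\mu_0/4$.

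*Step* 1. Divide the components as evenly as possible into $B=\lceil60s\theta\rceil$ blocks, and let $l(j)$ be the block of $j$.

*Step* 2. Choose unit vectors $v_1,\ldots,v_p\in\mathbb R^m$ with $|v_i^{\mathrm T}v_j|\leqslant\theta/4$ for $i\ne j$.

*Step* 3. Put $x_j=e_{l(j)}\otimes\{(1-3\theta/4)^{1/2}v_j,\ (3\theta/4)^{1/2}\}$ and $z_j=(1+2\theta)^{-1/2}(x_j-\bar x)$, where $\bar x$ is the mean of the $x_j$.

Step 2 is possible with $m\leqslant C\Lambda/\theta^2$, where

$$\Lambda=\min\big\{\log p,\ \lceil\log p/\log(1/\mu_0)\rceil^2\big\};$$

see the Appendix. Here and below, $c$ and $C$ are positive constants, absolute unless stated otherwise.

## 4. Theoretical properties

We consider a sequence of deterministic designs. The vector $\beta^*$ is a uniformly random permutation of a fixed zero-sum vector with $k$ negative and $s-k$ positive entries of arbitrary sizes. Thus $S$ is a uniform $s$-subset of the components, and $I$ is a uniform $k$-subset of $S$. Probabilities refer to both the permutation and the noise.

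*Condition* 2. There is a constant $\kappa\in(0,1]$ such that $\operatorname{pr}(\kappa_S\geqslant\kappa)\to1$.

*Condition* 3. With probability tending to one, problem (1) has, for some $\lambda>0$, a solution with the signs of $\beta^*$.

Condition 2 holds whenever $\varphi$ is bounded on almost all supports. Condition 3 is a weak form of consistency, since $\lambda$ may depend on the data and on $\beta^*$. Our main result is the following lower bound.

**Theorem 1.** *Suppose that $s\to\infty$, $n=o(p)$, Condition 2 holds, and either $k=1$ or $k\log p=o(s)$.*

(i) *Condition 3 implies that*

$$\liminf\ n(\mu+k^{1/2}\nu)/s\geqslant c\kappa .$$

(ii) *Suppose also that the designs are standardized, that $s\nu^2\to0$, and that either $k=1$ or $k\nu^2=o(\mu^2)$. Then Condition 3 implies that*

$$\liminf\ n\mu/s\geqslant1 .$$

(iii) *If $k=1$ and $n\mu=o(s)$, then Condition 1 fails with probability tending to one, and the probability in Condition 3 is at most $1/2+o(1)$.*

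For $k=1$, part (i) says that $n$ is at least of order $s/\mu$. The requirement $s\nu^2\to0$ in part (ii) is automatic if $\mu=o(s^{-1/2})$.

The following heuristic explains the constant. The projection of a typical column onto a random support has squared length at least about $s/n$. This squared length is approximately $\sum_tw_{jt}G_{jt}$, which cannot exceed $\mu$ if the weights are nonnegative. The difficulty is that consistency controls only the sums $f_j$, and only for most $I$. The proof therefore needs a version of the first assertion that survives deleting an arbitrary small fraction of the pairs $(S,t)$.

A few highly correlated pairs can make $\mu$ large, but under the restricted isometry assumptions used in estimation theory they do not help.

**Theorem 2.** *Let the assumptions of Theorem 1(i) hold, including Condition 3. Suppose that*

$$\kappa\|h\|_2^2\leqslant\Big\|\sum_jh_jz_j\Big\|_2^2\leqslant\kappa^{-1}\|h\|_2^2 \tag{3}$$

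*for every $h$ with at most $s$ nonzero entries. Then eventually $n\geqslant cs^{3/2}k^{-1/2}$, where $c$ depends only on $\kappa$. If also $n\nu^2\leqslant M$ for a constant $M$, then eventually $n\geqslant c\min(s^{3/2},s^2/k)$, where $c$ depends only on $\kappa$ and $M$.*

We turn to the designs of § 3. The next two results hold simultaneously for all sign patterns on $S$, with $k$ denoting the size of the minority.

**Theorem 3.** *In Design 1, fix $\delta$ and suppose that $d=o(q)$, $q\log p=o(d^2)$ and $s\sim(1-\delta)Bq$. Then*

$$n=o(p),\qquad \mu\sim1/d,\qquad \nu^2=O(1/n),\qquad n\mu/s\to1/(1-\delta).$$

*With probability tending to one, $S$ has $\varphi\leqslant7$ and every sign pattern on $S$ satisfies Condition 1 with $\xi=\delta k/(3s)$.*

Given any $s\to\infty$ and $\mu_0$ with $\log s\ll1/\mu_0\ll s$, take $d=\lceil1/\mu_0\rceil$, a prime $q$ with $q/d\to\infty$ sufficiently slowly, and $B=\lceil s/\{(1-\delta)q\}\rceil$. Theorem 3 applies, and $s\nu^2\to0$. Conditions 2 and 3 hold for signals satisfying (2). Since $\delta$ is arbitrary, the constant in Theorem 1(ii) is the best possible throughout this range of coherence, for $k=1$ and more generally for $k=o(s\mu_0)$.

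**Theorem 4.** *Design 2 has $\mu\leqslant\mu_0$ and $n\leqslant C\Lambda s/\mu_0$. With probability at least $1-s\exp\{-1/(2\mu_0)\}$, the support $S$ has $\varphi\leqslant3$ and every sign pattern on $S$ satisfies Condition 1 with $\xi=k/(2s)$.*

In both theorems, $\xi$ and $\varphi$ have the same orders as in the orthogonal example. Taking $\mu_0=1/(4\log s)$ in Theorem 4, for large $s$, gives $n\leqslant Cs\log s\log p$ with at most a fraction $1/s$ of the supports excluded.

## 5. Examples

### 5·1. *One component against many*

Let $k=1$ and $p=s^3$, and consider designs satisfying Condition 2. If the coherence may not exceed $s^{-a}$, where $0<a<1$, then $\Lambda$ is bounded. Theorems 1 and 4 show that the smallest sample size allowing sign consistency has exact order $s^{1+a}$. Tightening the restriction on correlations thus increases the number of observations, from nearly linear in $s$ to nearly quadratic.

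With no restriction on coherence, $O(s\log^2s)$ observations suffice. By Theorem 2, no consistent design of that size satisfies (3).

### 5·2. *Logistic normal designs*

The dependence on $k$ in Theorem 1(i) can be assessed by the usual Gaussian calculation (Wainwright, 2009). Let $x_1,\ldots,x_p$ be independent $N\{0,I_n/(2n)\}$ vectors and put $z_j=x_j-\bar x$. For $j\notin S$,

$$f_j=k/s+a^{\mathrm T}(x_j-\bar x_S),$$

where $\bar x_S$ is the mean over $S$. The vector $a$ depends only on differences within $S$, and $\|a\|_2^2\leqslant k/\kappa_S$. Given these differences, $f_j$ is therefore normal with mean $k/s$ and variance at most $k/(n\kappa_S)$.

Take $n=\lceil C(s^2/k)\log p\rceil$ with $C$ large. With probability tending to one, $\kappa_S\geqslant1/8$ by the standard bound on the smallest Gaussian singular value. Union bounds then give $\max_j\|z_j\|_2\leqslant1$, $\mu=O[\{(\log p)/n\}^{1/2}]$ and Condition 1 with $\xi=k/s$. Hence $n(\mu+k^{1/2}\nu)=O(s\log p)$, so the inequality in Theorem 1(i) is tight within a factor $\log p$ for every $k$ that it covers.

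## 6. Discussion

The log-contrast model originated in experiments with mixtures, where the investigator chooses the compositions. If the compositional lasso is to be used and the signs may be unbalanced, minimizing the largest correlation is a poor design criterion. Our designs make the opposite choice, at the cost of giving no guarantee for supports concentrated in one block. Assigning components to columns at random makes this event unlikely for any fixed $\beta^*$.

The lower bounds concern the signs of solutions to (1), and do not apply to thresholded or two-stage procedures. We have shown the constant in Theorem 1(ii) to be attained only for the values of $p$ in Theorem 3; for larger $p$, Theorem 4 loses a factor of order $\Lambda$. We do not know whether the exponent $3/2$ in Theorem 2 is attained under (3).

## Appendix

Write $\|\cdot\|$ for the Euclidean norm, $\bar z_T$ for the mean of the $z_t$ over a set $T$, and $\rho=k/s$. Since $\sum_jz_j=0$, a uniform set $T$ of given size satisfies $E\|\bar z_T\|^2\leqslant1/|T|$.

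Bernstein's inequality holds for sampling without replacement, by Theorem 4 of Hoeffding (1963). We use it in the following form: for fixed $x\in\mathbb R^p$, with probability at least $1-p^{-3}$,

$$\Big|\sum_{t\in S}x_t-\frac sp\sum_{t=1}^px_t\Big|\leqslant C\Big\{\Big(\frac{s\log p}{p}\Big)^{1/2}\|x\|+\|x\|_\infty\log p\Big\}. \tag{A1}$$

*Proof of Proposition* 1. Row $j$ of $C^r_{S^{\mathrm c}R}(C^r_{RR})^{-1}$ consists of the least-squares coefficients of $z_j-z_r$ on the $z_t-z_r$. These are the $w_{jt}$ $(t\in R)$. The $j$th entry in Condition 1 is therefore $\sum_{t\in S}w_{jt}\operatorname{sgn}(\beta_t^*)=1-2f_j$, which proves the first assertion.

Suppose that a solution $\hat\beta$ has the correct signs, and put $\hat e=n^{-1/2}(y-Z\hat\beta)$. The optimality conditions give $z_j^{\mathrm T}\hat e=\gamma+\lambda\zeta_j$ for a multiplier $\gamma$ and a subgradient $\zeta$ of $\|\cdot\|_1$ at $\hat\beta$. The vector $v=z_j-\sum_tw_{jt}z_t$ is orthogonal to $Z(\hat\beta-\beta^*)$. Hence

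$$n^{-1/2}v^{\mathrm T}\varepsilon=v^{\mathrm T}\hat e=\lambda(\zeta_j-1+2f_j)\leqslant2\lambda f_j .$$

If $f_j<0$, this requires $v^{\mathrm T}\varepsilon<0$. That event does not depend on $\lambda$ and has probability at most $1/2$. □

Theorem 1 rests on two lemmas. The first uses the trace inequality behind the bounds of Welch (1974) and Alon (2009). Let $t$ be a uniform element of $S$ and put $T=S\setminus\{t\}$. Let $u_j$ be the residual of $z_j$ after projection onto the affine hull of $\{z_a:a\in T\}$. When $\kappa_S>0$, define

$$X(S,t)=\sum_{j\notin S}|w_{jt}G_{jt}| .$$

**Lemma A1.** *For any set $\mathcal A$ of pairs $(S,t)$ with $\kappa_S>0$,*

$$E(X1_{\mathcal A})+1\geqslant\frac{p-s+1}{n}\big\{E(\|u_t\|1_{\mathcal A})-(s-1)^{-1/2}\big\}_+^2 .$$

*Proof.* Fix $T$ and let $J=\{t\notin T:(T\cup\{t\},t)\in\mathcal A\}$. For $t\in J$, take the inner product of $z_j-\bar z_T$ with $u_t$. This shows that, for the support $T\cup\{t\}$,

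$$w_{jt}=u_j^{\mathrm T}u_t/\|u_t\|^2. \tag{A2}$$

Put $\hat u_t=u_t/\|u_t\|$. For distinct $j,t\in J$, we obtain

$$|\hat u_j^{\mathrm T}\hat u_t|=|w_{jt}w_{tj}|^{1/2}\leqslant(|w_{jt}|+|w_{tj}|)/2,$$

where $w_{tj}$ refers to the support $T\cup\{j\}$. The $n\times n$ matrix $N=\sum_{t\in J}\hat u_tz_t^{\mathrm T}$ therefore has squared Frobenius norm

$$\|N\|_{\mathrm F}^2=\sum_{j,t\in J}\hat u_j^{\mathrm T}\hat u_t\,G_{jt}\leqslant|J|+\sum_{t\in J}X(T\cup\{t\},t).$$

Since $\hat u_t^{\mathrm T}(z_t-\bar z_T)=\|u_t\|$, we also have $\operatorname{tr}N\geqslant\sum_{t\in J}(\|u_t\|-\|\bar z_T\|)$.

Now use $(\operatorname{tr}N)^2\leqslant n\|N\|_{\mathrm F}^2$ and divide by $p-s+1$, the number of possible $t$. Averaging over $T$, with Jensen's inequality for $x\mapsto x_+^2$, gives the result. □

The second lemma recovers the sizes of individual weights from their sum over $I$. It splits the weights into an $\ell_1$ part and an $\ell_2$ part, in the manner of Rosenthal (1970), but uses the sum only on an event of high probability.

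**Lemma A2.** *Let $s\geqslant8$, $1\leqslant k\leqslant s/2$, $0<\eta\leqslant10^{-3}$ and $w,h\in\mathbb R^s$. Let $I$ be a uniform $k$-subset and $F=\sum_{t\in I}w_t$. Let $\mathcal E$ be an event determined by $I$, with $\operatorname{pr}(\mathcal E^{\mathrm c})\leqslant\eta$. Put $m=E(|F|1_{\mathcal E})$ and $V=\{t:\operatorname{pr}(\mathcal E^{\mathrm c}\mid t\in I)\leqslant\eta\}$. Then*

$$\rho\sum_{t\in V}|w_th_t|\leqslant m\big\{(1+400\eta)\|h\|_\infty+10\eta^{-3/2}\rho^{1/2}\|h\|\big\}.$$

*If $k=1$, the term in $\|h\|$ may be omitted.*

*Proof.* If $k=1$, then $m=\rho\sum_{t\in V}|w_t|$, which proves the last assertion. In general, take $b>4m\eta^{-3/2}$. Markov's inequality gives

$$\operatorname{pr}(|F|>b\eta^{1/2}/4)\leqslant2\eta. \tag{A3}$$

We first show that most of the $w_t$ lie near a common value. Draw distinct indices $t_1,t_1',\ldots,t_k,t_k'$ uniformly and put $\Delta_l=w_{t_l}-w_{t_l'}$. The sum $\sum_l\Delta_l$ is a difference of two copies of $F$, so its absolute value exceeds $b\eta^{1/2}/2$ with probability at most $4\eta$. The law of $\Delta$ is invariant under changes of sign of its coordinates. By the Paley–Zygmund inequality, a sum of the $\Delta_l$ with independent fair signs has absolute value at least $\|\Delta\|/2$ with probability at least $3/16$. Hence $\operatorname{pr}(\|\Delta\|^2>\eta b^2)\leqslant22\eta$.

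Put $Y=\sum_l\min(\Delta_l^2/b^2,1)$, so that $E\{Y/(1+Y)\}\leqslant23\eta$. The joint mass function of two of the pairs is at most $s(s-1)/\{(s-2)(s-3)\}\leqslant2$ times the product of its margins. Thus $EY^2\leqslant EY+2(EY)^2$, and the Cauchy–Schwarz inequality gives

$$(EY)^2\leqslant E\{Y/(1+Y)\}\,E\{Y(1+Y)\}\leqslant46\eta\{EY+(EY)^2\}.$$

It follows that $EY\leqslant92\eta$. Consequently some entry $a$ of $w$ satisfies

$$\rho\sum_t\min\{(w_t-a)^2,b^2\}\leqslant92\eta b^2 .$$

Let $U=\{t:|w_t-a|>b\}$. Then $\rho|U|\leqslant92\eta$, and in particular $|U|\leqslant s/2$. Let $\bar a$ and $v$ be the mean and variance of the entries outside $U$, so that $kv\leqslant184\eta b^2$.

The set $I$ avoids $U$ with probability at least $1-92\eta$. Given that it does, Chebyshev's inequality yields $|F-k\bar a|\leqslant b$ with probability at least $1-184\eta$. Comparison with (A3) shows that $k|\bar a|\leqslant2b$, and hence

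$$\rho\sum_{t\notin U}w_t^2\leqslant k(v+\bar a^2)\leqslant5b^2. \tag{A4}$$

For $t\in U\cap V$, condition on $t\in I$ and apply the same two estimates to $I\setminus\{t\}$. The event

$$\mathcal E\cap\{I\cap U=\{t\},\ |F-w_t|\leqslant3b\}$$

then has unconditional probability at least $\rho(1-277\eta)$. These events are disjoint, so

$$m\geqslant\rho(1-277\eta)\sum_{t\in U\cap V}(|w_t|-3b)_+. \tag{A5}$$

Write $|w_t|=w_t'+w_t''$, where $w_t'=(|w_t|-3b)_+$ on $U$ and $w_t'=0$ elsewhere. By (A4), $\rho\|w''\|^2\leqslant5b^2+9b^2\rho|U|\leqslant6b^2$. Applying (A5) to $w'$ and the Cauchy–Schwarz inequality to $w''$, we find

$$\rho\sum_{t\in V}|w_th_t|\leqslant\frac{m\|h\|_\infty}{1-277\eta}+(6\rho)^{1/2}b\|h\| .$$

Letting $b$ decrease to $4m\eta^{-3/2}$ completes the proof. □

*Proof of Theorem* 1. Condition 2 forces $s\leqslant n+1$ eventually, so $s=o(p)$. Let $\mathcal E$ be the event that $\kappa_S\geqslant\kappa$ and $f_j\geqslant0$ for all $j$.

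We begin with the average $\bar f=p^{-1}\sum_jf_j$, for a fixed $S$ with $\kappa_S\geqslant\kappa$. The numbers $\bar w_t=p^{-1}\sum_jw_{jt}$ are the barycentric coordinates of the projection of the origin. Hence $\|\sum_t(\bar w_t-1/s)z_t\|\leqslant\|\bar z_S\|$, and so $\sum_t(\bar w_t-1/s)^2\leqslant\|\bar z_S\|^2/\kappa$. Since $\bar f=\sum_{t\in I}\bar w_t$ and $s\rho\geqslant1$,

$$E(\bar f\mid S)=\rho,\qquad E(\bar f^2\mid S)\leqslant\rho^2(1+s\|\bar z_S\|^2/\kappa). \tag{A6}$$

Assume Condition 3. By Proposition 1, $\operatorname{pr}(\mathcal E)\to1$. Fix $\eta\in(0,10^{-3}]$. Let $(h_{jt})$ be any deterministic array with $|h_{jt}|\leqslant\mu_h$ and $p^{-1}\sum_th_{jt}^2\leqslant\nu_h^2$ for all $j$. Call $S$ regular if

$$\operatorname{pr}(\mathcal E^{\mathrm c}\mid S)(1+s\|\bar z_S\|^2/\kappa)\leqslant\eta^2,\qquad \max_j\sum_{t\in S}h_{jt}^2\leqslant C(s\nu_h^2+\mu_h^2\log p).$$

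Since $s\|\bar z_S\|^2$ has mean at most one, the first requirement holds with probability tending to one. So does the second, by (A1) and a union bound.

Let $\mathcal A$ consist of the pairs $(S,t)$ with $S$ regular and $\operatorname{pr}(\mathcal E^{\mathrm c}\mid S,\,t\in I)\leqslant\eta$. The mean of this conditional probability over all pairs is $\operatorname{pr}(\mathcal E^{\mathrm c})$, so $\operatorname{pr}(\mathcal A)\to1$.

A regular $S$ has $\kappa_S\geqslant\kappa$. By (A6) and the Cauchy–Schwarz inequality, it also satisfies

$$\sum_jE(|f_j|1_{\mathcal E}\mid S)=p\{\rho-E(\bar f1_{\mathcal E^{\mathrm c}}\mid S)\}\leqslant(1+\eta)p\rho .$$

Apply Lemma A2 to each row $(w_{jt})_{t\in S}$, sum over $j$, divide by $s\rho$ and average over $S$. This gives

$$E\Big(1_{\mathcal A}\sum_{j\notin S}|w_{jt}h_{jt}|\Big)\leqslant\frac{(1+\eta)p}{s}\Big[(1+400\eta)\mu_h+C\eta^{-3/2}\Big\{k^{1/2}\nu_h+\mu_h\Big(\frac{k\log p}{s}\Big)^{1/2}\Big\}\Big], \tag{A7}$$

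where the term in $\eta^{-3/2}$ is absent if $k=1$.

Take $h_{jt}=G_{jt}$ for $j\ne t$ and $h_{jj}=0$. The left-hand side of (A7) is then $E(X1_{\mathcal A})$. The residual $u_t$ is a zero-sum combination of the columns in $S$ in which $z_t$ has coefficient one, so $\|u_t\|^2\geqslant\kappa$ on $\mathcal A$. Lemma A1 and $n=o(p)$ yield

$$E(X1_{\mathcal A})\geqslant\{\kappa-o(1)\}p/n. \tag{A8}$$

Combining (A7) and (A8), with $\eta=10^{-3}$, proves (i).

For (ii), let $P_T$ be the projection onto the span of the differences of the columns in $T$. Then $u_t=(I_n-P_T)(z_t-\bar z_T)$, so $\|u_t\|\geqslant1-\|P_Tz_t\|-\|\bar z_T\|$. Since $P_T$ has rank at most $s$,

$$\sum_{j}\|P_Tz_j\|^2\leqslant s^{1/2}\|G\|_{\mathrm F}\leqslant s^{1/2}(p+p^2\nu^2)^{1/2}=o(p).$$

Thus $E(\|u_t\|1_{\mathcal A})\geqslant1-o(1)$, and (A8) holds with $1$ in place of $\kappa$. The term in $\eta^{-3/2}$ in (A7) is now absent or $o(\mu)$. It follows that $\liminf n\mu/s\geqslant\{(1+\eta)(1+400\eta)\}^{-1}$, and we let $\eta\to0$.

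For (iii), identify $I$ with its single element $t$ and take $\mathcal A=\mathcal E$. On this event, $X\leqslant\mu p\bar f$. By (A6),

$$E(X1_{\mathcal E})\leqslant\mu p(1+1/\kappa)^{1/2}/s=o(p/n).$$

Lemma A1 then forces $\operatorname{pr}(\mathcal E)\to0$. Condition 2 and Proposition 1 give both assertions. □

*Proof of Theorem* 2. By (3), $\sum_{j\in J}(a^{\mathrm T}z_j)^2\leqslant\|a\|^2/\kappa$ for every vector $a$ and every $J$ with $|J|\leqslant s$. Put $\mu_h=(\kappa s)^{-1/2}$. The set $J_t=\{j:|G_{jt}|>\mu_h\}$ therefore has fewer than $s$ elements, and $\sum_{j\in J_t}G_{jt}^2\leqslant1/\kappa$.

By (A2), $w_{jt}=1/s+a_t^{\mathrm T}(z_j-\bar z_S)$, where $a_t=u_t/\|u_t\|^2$ has norm at most $\kappa^{-1/2}$. Also $\|\bar z_S\|^2\leqslant1/(\kappa s)$. The triangle inequality gives $(\sum_{j\in J_t}w_{jt}^2)^{1/2}\leqslant3/\kappa$. Hence $J_t$ contributes at most $3\kappa^{-3/2}=o(p/n)$ to $X(S,t)$.

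Apply (A7) to $h_{jt}=G_{jt}1(j\ne t,\ |G_{jt}|\leqslant\mu_h)$, with $\nu_h=\min(\nu,\mu_h)$. Together with (A8), this gives

$$\{\kappa-o(1)\}s/n\leqslant C\{\mu_h+k^{1/2}\min(\nu,\mu_h)\},$$

from which both assertions follow. □

For the constructions we use the explicit solution of the least-squares problem defining $w_j=(w_{jt})_{t\in S}$. If $K=G_{SS}$ is positive definite and $g=G_{Sj}$, then

$$w_j=K^{-1}g+(1-1^{\mathrm T}K^{-1}g)\frac{K^{-1}1}{1^{\mathrm T}K^{-1}1},\qquad L_S=K^{-1}-\frac{K^{-1}11^{\mathrm T}K^{-1}}{1^{\mathrm T}K^{-1}1}. \tag{A9}$$

Both quantities depend only on the quadratic form of $G$ on zero-sum vectors. We may therefore add a constant to all entries of $G$ before applying (A9). Multiplying $G$ by a positive constant leaves $w_j$ unchanged and divides $L_S$ by that constant.

*Proof of Theorem* 3. Let $\Gamma$ be the Gram matrix of the $v_a$, and let $H$ be $\Gamma$ with its unit diagonal replaced by zeros. Distinct lines meet at most once. For $a\ne b$, the entry $H_{ab}$ equals $(q-d)/\{d(q-1)\}$ if the lines meet, and $-1/(q-1)$ otherwise. In particular $|H_{ab}|\leqslant1/d$. Each line meets $d(q-1)$ others.

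The values of a uniformly chosen affine function at two distinct arguments are independent and uniform. Hence $\sum_av_av_a^{\mathrm T}$ is $A$ times an orthogonal projection, where $A=q^2/\{d(q-1)\}$, and $\Gamma^2=A\Gamma$. For distinct lines $i$ and $j$, it follows that

$$\sum_aH_{ia}=-1,\qquad \sum_a|H_{ia}|\leqslant3q,\qquad \sum_aH_{ia}^2=A-1\leqslant2q/d,$$

$$\Big|\sum_aH_{ia}H_{aj}\Big|=|(A-2)H_{ij}|\leqslant2q/d^2,\qquad \sum_aH_{ia}^2H_{aj}^2\leqslant C/d^2 .$$

For the last bound, at most $d^2+q\leqslant2d^2$ lines meet both $i$ and $j$, and each contributes at most $d^{-4}$. In every other term one factor is at most $(q-1)^{-2}$, so those terms total $O\{1/(qd)\}$.

The off-diagonal entries of $(1+\theta)G$ are $H_{ab}+\theta$ within a block and $-\theta/(B-1)$ between blocks. Since $\theta=O(1/q)$, we get $\mu\sim1/d$ and $\nu^2=O(1/n)$. Also $n/p=d/q\to0$ and $n\mu/s\to1/(1-\delta)$.

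Let $S_l$ be the part of $S$ in block $l$, and put $\ell=s/B$. Eventually $s/p\leqslant1/q$. By (A1) and $q\log p=o(d^2)$, the following hold with probability tending to one, uniformly over blocks $l$ and distinct lines $i,j$:

$$|S_l|\sim\ell,\qquad \sum_{a\in S_l}|H_{ia}|\leqslant3+o(1),\qquad \sum_{a\in S_l}H_{ia}=o(1),\qquad \sum_{a\in S_l}H_{ia}H_{aj}=o(1/q). \tag{A10}$$

We work on this event.

Let $H_l$ and $K_l$ be the restrictions of $H$ and $\Gamma$ to $S_l$. The matrix $H_l^2$ has diagonal entries $O(1/d)$ and off-diagonal entries $o(1/q)$, so $\|H_l^2\|_\infty=o(1)$. Therefore

$$K_l^{-1}=\sum_{i\geqslant0}(H_l^{2i}-H_l^{2i+1}),\qquad \|K_l^{-1}\|_\infty\leqslant4+o(1).$$

Fix $j\notin S$ in block $l$ and put $g_0=(H_{tj})_{t\in S_l}$. The identity $K_l^{-1}x=x-K_l^{-1}H_lx$ and (A10) give, entry by entry,

$$K_l^{-1}1=1+o(1),\qquad K_l^{-1}g_0=g_0+o(1/q),\qquad \alpha:=1^{\mathrm T}K_l^{-1}g_0=o(1).$$

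Multiply $G$ by $1+\theta$ and add $\theta/(B-1)$ to each entry. The matrix $K$ in (A9) becomes block diagonal, with blocks $K_l+\theta'11^{\mathrm T}$, where $\theta'=\theta B/(B-1)\in[\theta,2\theta]$. The vector $g$ equals $g_0+\theta'1$ on the block of $j$ and vanishes elsewhere.

Put $b_l=1+\theta'1^{\mathrm T}K_l^{-1}1$, so that $b_l\sim1+\theta'\ell\leqslant5/\delta$. By the Sherman–Morrison formula, $K^{-1}1$ equals $K_l^{-1}1/b_l$ on each block. On the block of $j$,

$$K^{-1}g=K_l^{-1}g_0+\frac{\theta'(1-\alpha)}{b_l}K_l^{-1}1,$$

and $1-1^{\mathrm T}K^{-1}g=(1-\alpha)/b_l$. Each entry in the last display is at least

$$-\frac1{q-1}+\frac1{\ell+1/\theta'}-o(1/q).$$

This is eventually positive, because $\ell+1/\theta'\leqslant\{1-\delta/2+o(1)\}q$. Outside the block of $j$, the vector $K^{-1}g$ vanishes.

The entries of $K^{-1}1/(1^{\mathrm T}K^{-1}1)$ are all asymptotic to $1/s$. Thus (A9) gives $w_{jt}\geqslant\{\delta/5-o(1)\}/s$ uniformly, and Proposition 1 yields the stated $\xi$. Finally, $L_S/(1+\theta)$ is the block diagonal matrix of the $K_l^{-1}$, less the Sherman–Morrison corrections and the last term in (A9). Each of the latter two matrices has $\infty$-norm at most $1+o(1)$. Hence $\varphi\leqslant6+o(1)$. □

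*Proof of Theorem* 4. We first justify Step 2. By Hoeffding's inequality and a union bound, normalized random sign vectors satisfy it with positive probability when $m=\lceil96\theta^{-2}\log p\rceil$. Alternatively, put $d=\lceil\log p/\log(1/\mu_0)\rceil$ and choose a prime $q\in[4d/\theta,8d/\theta]$. There are at least $p$ polynomials of degree at most $d$ over $\mathbb F_q$. The normalized indicators of their graphs lie in $\mathbb R^{q^2}$ and have mutual inner products in $[0,d/q]$. The better of these choices has $m\leqslant C\Lambda/\theta^2$. Since $B\leqslant61s\theta\leqslant s$, we have $n=B(m+1)\leqslant C\Lambda s/\mu_0$.

The $x_j$ are unit vectors. Their mutual inner products lie in $[\theta/2,\theta]$ within a block and are zero between blocks. As $1/p\leqslant\theta$, both $x_j^{\mathrm T}\bar x$ and $\|\bar x\|^2$ lie in $[0,2\theta]$. Consequently $\|z_j\|\leqslant1$ and $\mu\leqslant4\theta=\mu_0$.

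Each block has at most $2p/B$ components. With $r=\lceil1/(5\theta)\rceil$, the probability that some block contains at least $r$ elements of $S$ is at most

$$B\binom sr(2/B)^r\leqslant B(e/6)^r\leqslant s\exp\{-1/(2\mu_0)\}.$$

Suppose that no block does. Apply (A9) to the Gram matrix of the $x_j$, which is permissible because translation changes neither $w_j$ nor $L_S$. The matrix $K$ is block diagonal with $\|K-I_s\|_\infty\leqslant1/5$, so $\|K^{-1}-I_s\|_\infty\leqslant1/4$.

The entries of $K^{-1}1$ therefore lie in $[3/4,5/4]$. For $j\notin S$, those of $K^{-1}g$ lie in $[\theta/4,5\theta/4]$ on the block of $j$ and vanish elsewhere. In particular $1^{\mathrm T}K^{-1}g\leqslant1/4$. Equation (A9) now gives $w_{jt}\geqslant9/(20s)$ and, after rescaling, $\varphi\leqslant5(1+2\theta)/2\leqslant3$. Proposition 1 completes the proof. □
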